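# The Funnel Problem in the Plane and Reachable Sets of Volterra Sweeping Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets can be reached, at a given time and from a given point, by the solutions of a planar differential equation with bounded continuous right-hand side. A plane continuum is such a *funnel section* if and only if it is a continuous image of a continuum with trivial first Čech cohomology. Equivalently, it is a Hausdorff limit of paths whose winding about each point of its complement stays bounded. This solves the planar case of Pugh's funnel problem. In dimensions three, four and five no intrinsic characterization exists: we construct two homeomorphic continua of which exactly one is a funnel section. As an application, we show that the solution sets of perturbed Volterra sweeping processes, under standard regularity and compactness assumptions, are exactly the $R_\delta$-sets up to homeomorphism. In finite dimension, their reachable sets are exactly the continuous images of $R_\delta$-sets.

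## 1 Introduction

Let $\mathcal H$ be a separable Hilbert space and $I=[0,1]$. Jourani, Narváez and Vilches [10] recently proved the existence of solutions of the Volterra sweeping process

$$
\dot x(t)\in -N(C(t);x(t))+f_1(t,x(t))+\int_0^t f_2(t,s,x(s))\,ds+F(t,x(t)),\qquad x(0)=x_0\in C(0), \tag{1}
$$

under a compactness condition on either $C$ or $F$. Solutions are not unique in general, and their paper ends by asking about the structure of the solution set. Behind this question lies a classical one, which concerns the special case

$$
\dot x=f(t,x),\qquad x(0)=x_0, \tag{2}
$$

with $f\colon I\times\mathbb R^m\to\mathbb R^m$ bounded and continuous. The set of endpoints $x(1)$ of solutions of (2) is called a *funnel section in* $\mathbb R^m$. Which sets arise in this way?

Kneser [11] proved that funnel sections are continua, and Aronszajn [1] that the solution set of (2) is an $R_\delta$-set. The converse question, the *funnel problem*, was studied by Pugh [16]. He showed that a spiral together with its limit circle is not a funnel section, an obstruction related to a theorem of Fort [8]. He also showed that a continuum whose complement is diffeomorphic to $\mathbb R^m\setminus\{0\}$ is one. Pugh and Wu [17] later gave sufficient conditions for Jordan curves in the plane, and left the case of a general Jordan curve open.

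We prove three results.

* **The plane (Theorem 4).** A continuum in $\mathbb R^2$ is a funnel section if and only if it is a continuous image of a continuum with trivial first Čech cohomology. Unbounded winding is therefore the only obstruction. No local connectedness is assumed, and the complement may have infinitely many components.
* **Dimensions three, four and five (Theorem 8).** Here being a funnel section is not a topological property. In particular, some continuous images of $R_\delta$-sets are not funnel sections.
* **Equations with memory (Theorem 10).** Under the assumptions of Section 3, the solution set of (1) is an $R_\delta$-set. For every $m\ge1$, every $R_\delta$-set with every continuous map into $\mathbb R^m$ occurs as a solution set with its endpoint map.

Thus memory creates no new reachable sets in the plane, whereas it does in dimensions three, four and five.

In the plane, we first replace paths of bounded winding by simple arcs of bounded winding. We then split the homeomorphisms that stretch a segment onto these arcs into boundedly many factors, and make the factors avoid the complement of the continuum one square at a time. An iterated form of Alexander's trick turns the resulting hierarchy into a continuous vector field. The link between bounded winding and boundedly many factors is familiar from fragmentation estimates for surface homeomorphisms [13]. The difficulty here is to keep control of the winding about infinitely many other points.

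In higher dimensions, the obstruction is a linking form of infinite rank. It is reminiscent of the obstructions to isotopic realization of maps studied in [12]. The $R_\delta$ property in Theorem 10 is proved along known lines [4, 7], using the continuation homotopy of [10]. The main point of that theorem is its converse part.

Sections 2 and 3 fix notation and assumptions, and Section 4 contains three planar lemmas. Section 5 treats the plane, Section 6 dimensions three to five, and Section 7 problem (1). Section 8 lists some remaining questions.

## 2 Mathematical preliminaries

A *continuum* is a nonempty compact connected metric space. It is *indecomposable* if it is not the union of two proper subcontinua. We use the following facts [14].

* Proper subcontinua of an indecomposable continuum are nowhere dense.
* If no subcontinuum of a compact metric space meets both of two closed sets, then a clopen set separates them.
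* If a continuum is mapped onto an arc, then every subarc is the image of a subcontinuum.

An *$R_\delta$-set* is the intersection of a decreasing sequence of compact absolute retracts. A nonempty compact subset of a Banach space, or of the Hilbert cube, is an $R_\delta$-set if and only if it is contractible in each of its neighborhoods [9]. Such a set has the Čech cohomology of a point.

For a compact metric space $Z$, the group $\check H^1(Z;\mathbb Z)$ is torsion free. A map from $Z$ to the circle has zero class in this group exactly when it has a continuous argument. Unless stated otherwise, cohomology is Čech cohomology with rational coefficients, and $H_c^*$ denotes compact supports [6].

The *time-one relation* of a field $f$ sends a point to the set of endpoints of the solutions starting there. Time-one relations can be composed, by running two fields in succession and slowing time down at the junction.

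In Sections 4 and 5, arcs, graphs and closed discs are polygonal. We denote by $\mathcal G$ the group of compactly supported piecewise linear (PL) homeomorphisms of $\mathbb R^2$, and by $\mathcal G(D)$ the subgroup of those equal to the identity outside a disc $D$. We freely use the PL Schoenflies theorem, regular neighborhoods [18], and the fact that the faces of a 2-connected plane graph are bounded by simple closed curves.

If a plane path $\omega$ misses a point $q$, then $\operatorname{osc}_q(\omega)$ is the oscillation of a continuous branch of $\arg(\omega-q)$. The same notation is used for arcs and trees, and for paths in a covering space through their projections.

## 3 Technical assumptions

For a continuum $K\subset\mathbb R^2$, we consider the following condition.

$(\mathcal H^K)$ There are paths $\omega_n\colon[0,1]\to\mathbb R^2$ whose images converge to $K$ in the Hausdorff metric and which satisfy
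$$\limsup_{n\to\infty}\operatorname{osc}_q(\omega_n)<\infty\qquad\text{for every }q\notin K.$$

The data of (1), used only in Section 7, satisfy the following conditions. They hold under the hypotheses of [10].

$(\mathcal H^C)$ The sets $C(t)$ are nonempty, closed and uniformly prox-regular with a common radius, and $C$ is Lipschitz for the Hausdorff distance.

$(\mathcal H^f)$ The maps $f_1,f_2$ are measurable in the time variables. On each ball they are Lipschitz in $x$, with a constant that is an integrable function of $t$. Moreover, $\|f_1\|\le a_1(t)(1+\|x\|)$ and $\|f_2\|\le a_2(t,s)(1+\|x\|)$ with $a_1,a_2$ integrable.

$(\mathcal H^F)$ The values of $F$ are nonempty, closed and convex, and each $F(\cdot,x)$ has a measurable selection. For a.e. $t$, the graph of $F(t,\cdot)$ is closed in the product of the strong and weak topologies, and $\|F(t,x)\|\le a_3(t)(1+\|x\|)$ with $a_3$ integrable.

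$(\mathcal H_{\rm Comp})$ Either bounded subsets of each $C(t)$ are relatively compact, or for every $R$ there is $k_R\in L^1(I)$ such that $\beta(F(t,A))\le k_R(t)\beta(A)$ for a.e. $t$ and all subsets $A$ of the ball of radius $R$. Here $\beta$ is the Hausdorff measure of noncompactness.

## 4 Preliminary lemmas

The first lemma controls the winding of a curve that bounds, from one side, a family of paths of bounded winding.

**Lemma 1.** *Let $q\ne q'$. Let $\Omega$ be a closed simply connected polygonal subsurface of the universal cover of $\mathbb R^2\setminus\{q\}$ with bounded projection, and let $\lambda\subset\partial\Omega$ be an arc. Suppose that each point of $\lambda$ is joined to one of $M$ base points by a path in $\Omega$ whose projection misses $q'$ and satisfies $\operatorname{osc}_q\le c$ and $\operatorname{osc}_{q'}\le c$. Then $\operatorname{osc}_{q'}(\lambda)$ is bounded in terms of $M$ and $c$ alone.*

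*Proof.* Take a ray from $q'$ that misses $q$. Its lifts are disjoint, and $\arg(\cdot-q)$ varies by less than $\pi$ on each. Hence the given paths meet at most $M'=M'(M,c)$ of these lifts.

From each lift of $q'$ in the interior of $\Omega$, cut along the lifted ray up to its first point on $\partial\Omega$. The cut surface is simply connected and carries a continuous branch $\vartheta$ of $\arg(\cdot-q')$. This branch is constant on each side of each cut.

Follow the given path from a point of $\lambda$ until it reaches a cut or a base point. This shows that the values of $\vartheta$ on $\lambda$ lie in a union of $M+2M'$ intervals of length $2c$. The cuts divide $\lambda$ into at most $M'+1$ subarcs. On each of them the range of $\vartheta$ is an interval, and so has length at most $2c(M+2M')$. ∎

Erasing the loops of a path may destroy the bounds on its winding, so the next lemma needs a different construction.

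**Lemma 2.** *Let $K$ satisfy $(\mathcal H^K)$, and let $q_1,q_2,\dots$ be distinct points outside $K$. Then there are arcs $\gamma_n\to K$ such that $\limsup_n\operatorname{osc}_{q_k}(\gamma_n)<\infty$ for every $k$.*

*Proof.* If $q_k$ lies in the unbounded component of $\mathbb R^2\setminus K$, then $\arg(\cdot-q_k)$ has a continuous branch near $K$. We discard such points. The others are interior to the convex hull of $K$.

Take the paths $\omega_n$ polygonal, and fix $c_k>\limsup_n\operatorname{osc}_{q_k}(\omega_n)$. Choose $k(n)\to\infty$ slowly enough that, for $k\le k(n)$, the point $q_k$ is off $\omega_n$, is interior to its convex hull, and satisfies $\operatorname{osc}_{q_k}(\omega_n)\le c_k$. Below, indices are at most $k(n)$, and "bounded" means bounded independently of $n$.

Let $X$ be the image of $\omega_n$. Choose a convex polygon $E\supset X$ whose boundary meets $X$ in a single point $p$, interior to a side. Let $T_0\subset\partial E$ be a segment of length less than $1/n$ centered at $p$.

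*Step 1: An arc for each $q_k$.* We choose numbers $\varepsilon_k>0$ and rectangles $E_k$ successively. The number $\varepsilon_k$ is much smaller than $1/n$ and than the distances from $X$ to $\partial E\setminus T_0$, to the points $q_l$, and to $E_1,\dots,E_{k-1}$. The rectangle $E_k\subset\operatorname{int}E$ is thin, has $q_k$ in its interior, misses $X$, and is joined to $X$ by a segment of length less than $\varepsilon_k$. Add to $\omega_n$ an excursion along this segment.

The universal cover of the annulus $E\setminus\operatorname{int}E_k$ is a strip, on which we use $\arg(\cdot-q_k)$ as height. Let $\tau$ be the upward deck translation, and let $L$ be the image of a lift of the extended path. Then $L$ joins the two boundary lines of the strip.

Choose regular neighborhoods $L_0,L_1,\dots$ of $L$, each in the relative interior of the next, all thinner than $\varepsilon_k$, with their translates in general position. Let $V$ be the component of the complement of $\bigcup_{i\ge0}\tau^{-i}L_i$ that contains the upper end of the strip. The frontier of $V$ contains an arc $\lambda$ joining the two boundary lines.

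The connected set $\overline V$ misses $\bigcup_{i\ge0}\tau^{-i-1}L_i$, so $\overline V\subset\tau^{-1}V$. Therefore $\lambda$ is disjoint from its translates, and it projects to an arc $A_k$ from $\partial E_k$ to $T_0$.

Each $\tau^{-i}L_i$ lies in the closed region $\Omega$ below $\lambda$, since otherwise $\tau^{-i}L$ would separate $\lambda$ from the upper end. Also, $\lambda$ is nowhere lower than the lowest point of $L$, so boundedly many of the sets $\tau^{-i}L_i$ cover it. Hence $\operatorname{osc}_{q_k}(A_k)$ is bounded. Every point of $\tau^{-i}L_i$ is joined to the initial point of the lifted path by a short path followed by a part of that path. By Lemma 1, $\operatorname{osc}_{q_l}(A_k)$ is bounded for each fixed pair $k,l$.

*Step 2: A tree.* Obtain $T_k$ from $T_{k-1}$ by following $A_k$ from $\partial E_k$ until it first meets $T_{k-1}$. At the end, join each point of a finite $1/n$-net of $X$ to the tree by an arc in $X$, again stopped at first contact. Call the resulting tree $T$.

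Fix $k$. By Step 1, $\operatorname{osc}_{q_k}(T_k)$ is bounded. Consider the path that goes from $q_k$ straight to the end of $A_k$ on $\partial E_k$, then through $T_k$ to $p$, and then to infinity along the outer normal of $E$. The argument about $q_k$ has bounded oscillation on this path, say at most $c$.

Each component of $T\setminus T_k$ misses this path. Its oscillation is thus at most $c+2\pi$, for otherwise a lift of it would cross a lift of the path. So $\operatorname{osc}_{q_k}(T)$ is bounded. Let $\gamma_n$ be the boundary of a sufficiently thin regular neighborhood of $T$, with a short open segment removed. ∎

We now describe how vector fields will be produced. For a disc $D$, let $[D]$ be the relation that sends each point of $D$ to all of $D$ and fixes the other points. A *word* is a finite formal product of symbols $[D]$ and elements of $\mathcal G$. We also regard it as a closed relation, by composing from right to left.

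A *refinement* of a word replaces each symbol $[D]$ by a word, possibly empty, made of elements of $\mathcal G(D)$ and symbols $[D']$ with $D'\subset D$. Refinement can only decrease the relation.

**Lemma 3.** *Let $w_0=[D]$, and let $w_{j+1}$ be a refinement of $w_j$ for every $j$. Then $\bigcap_j w_j$ is the time-one relation of a bounded continuous field on $I\times\mathbb R^2$.*

*Proof.* We may assume that $D\subset\operatorname{int}P$, where $P=[-1,1]^2$. By [3], the simplexwise linear homeomorphisms of a triangulated convex polygon that fix its boundary form a connected open subset of a Euclidean space. Moving the vertices along a smooth path, we see that each element of $\mathcal G(P)$ is the time-one map of a continuous field. This field is supported in $P$, is Lipschitz in $x$, and vanishes near $t=0$ and $t=1$.

Call each occurrence of a disc in $w_j$ a *node* of level $j$, and call the discs replacing it its *children*. For each node $D$, choose a disc $N_D$ containing $D$ in its interior, and an orientation-preserving PL homeomorphism $\kappa_D\colon N_D\to P$. At level $0$, take $P$ and the identity. We require $N_{D'}\subset\operatorname{int}N_D$ when $D'$ is a child of $D$. Let $w_j^+$ be the word $w_j$ with each $D$ replaced by $N_D$. By compactness, we can take the $N_D$ so close to the $D$ that $w_j^+$ lies within distance $1/j$ of $w_j$ for $j\ge1$.

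For each node $D$ we define a field $v_D$, supported in $P$, which treats the factors replacing $[D]$ from right to left. For a factor $\theta$, it realizes the map $\kappa_D\theta\kappa_D^{-1}$. For a factor $[D']$, it does the following.

1. It realizes an element of $\mathcal G(P)$ that extends $\frac12\kappa_{D'}\kappa_D^{-1}\colon\kappa_D(N_{D'})\to\frac12P$.
2. It contracts $\frac12P$ onto $\delta_{D'}P$ by the field $\dot\lambda\,\chi(x/\lambda)\,x/\lambda$. Here $\lambda$ decreases from $\frac12$ to $\delta_{D'}$, and $\chi$ is a smooth cutoff equal to $1$ on $P$ and supported in $2P$.
3. It vanishes during a time interval, the *pause* of $D'$.
4. It runs the first two motions backwards.

The norm of $v_D$ has a bound independent of the numbers $\delta_{D'}$.

Start with the field of level $0$. Into the pause of each node $D'$, insert $v_{D'}$, rescaled to that pause and to the contracted square. In the original coordinates, a node $D'$ of level $j$ then occupies a time interval $J$ and a square $P_{D'}$. Choose the $\delta_{D'}$ level by level, so that the inserted field has norm at most $2^{-j}$ and $\operatorname{diam}P_{D'}\le2^{-j}|J|$. Pauses of the same level are disjoint, so the sum $f$ of all the fields is bounded and continuous.

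Fix $j$. Outside the pauses of level $j$, the field $f$ is Lipschitz in $x$. During the pause of $D'$ it vanishes outside $P_{D'}$, so a solution is either constant or stays in $P_{D'}$. Replacing each such pause by the relation $[P_{D'}]$ gives exactly $w_j^+$. Hence the time-one relation is contained in $\bigcap_jw_j^+=\bigcap_jw_j$.

Conversely, a pair of points related by $w_j$ is joined by a curve that solves the equation outside these pauses, and in each pause is constant or affine in $P_{D'}$. This curve solves $\dot x=f(t,x)$ with an error of at most $3\cdot2^{-j}$. If the pair is related by every $w_j$, the Arzelà–Ascoli theorem gives an exact solution joining it. ∎

## 5 Funnel sections in the plane

**Theorem 4.** *For a continuum $K\subset\mathbb R^2$, the following are equivalent.*

*(a) $K$ is a funnel section in $\mathbb R^2$.*

*(b) $K$ is a continuous image of an $R_\delta$-set.*

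*(c) $K$ is a continuous image of a continuum $Z$ with $\check H^1(Z;\mathbb Z)=0$.*

*(d) $K$ satisfies $(\mathcal H^K)$.*

The main implication is (d)⇒(a), which needs some preparation. Assume (d). Choose closed squares $B_k\subset\mathbb R^2\setminus K$, with distinct centers $q_k$, whose interiors cover $\mathbb R^2\setminus K$. Let $\gamma_n$ be the arcs of Lemma 2, and put $\sigma_0=[0,1]\times\{0\}$. The index $n$ ranges over an infinite set, which we are free to shrink.

A sequence of arcs $(\alpha_n)$ is *tame* if for every $k$ there is $c$ such that, for all large $n$:

* $\alpha_n\cap B_k$ is a union of at most $c$ segments and points;
* $\operatorname{osc}_{q_k}\le c$ on every subarc of $\alpha_n$ disjoint from $B_k$.

The sequence $(\gamma_n)$ is tame. Arcs made of boundedly many segments and subarcs of finitely many tame sequences are tame. Parallel copies of tame arcs are also tame, provided the $n$-th copy is close enough, in relation to $B_1,\dots,B_n$.

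A *scheme* consists of a triangulation $\mathcal T$ of a square, discs $D_1,\dots,D_N$ and an arc $\sigma$ that are subcomplexes of $\mathcal T$, and maps $\varphi_n^0,\dots,\varphi_n^N\in\mathcal G$, such that:

* **(S1)** $\varphi_n^0=\mathrm{id}$, $\varphi_n^i=\varphi_n^{i-1}$ outside $D_i$, and $\varphi_n^N(\sigma)=\gamma_n$;
* **(S2)** for every $i$, the images of each edge of $\mathcal T$ under the maps $\varphi_n^i$ form a tame sequence.

Only the maps depend on $n$.

By the identity $\theta[D]=[\theta(D)]\theta$, each word has a *normal form* $[D_1]\cdots[D_N]\Theta$. A refinement of the normal form corresponds, by conjugation, to a refinement of the word itself. We say that the scheme *carries* a word $w$ if $w$ has this normal form and $\Theta(\sigma_0)=\sigma$. In that case (S1) gives $\gamma_n\subset w(\sigma_0)$. Since $w(\sigma_0)$ is closed,

$$K\subset w(\sigma_0). \tag{3}$$

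**Lemma 5.** *Suppose that discs $D_i$, an arc $\sigma$ and maps $\varphi_n^i$ satisfy (S1). Let $G_0,\dots,G_N$ be finite graphs, possibly with isolated vertices, such that:*

* *$G_{i-1}$ and $G_i$ contain $\partial D_i$ and coincide outside $D_i$, and $\sigma\subset G_N$;*
* *$G_i\cap D_i$ has at most two components;*
* *the images under $\varphi_n^i$ of each edge of $G_i$ are tame.*

*Let $\mathcal T$ be any triangulation of a square having all the $G_i$ as subcomplexes. Then the maps can be modified, keeping $\varphi_n^i$ unchanged on $G_i$, so as to form a scheme with triangulation $\mathcal T$.*

*Proof.* We replace $\varphi_n^i$ by $\varphi_n^ic_n^i$, where $c_n^i\in\mathcal G$ fixes $G_i$ pointwise. Put $c_n^0=\mathrm{id}$ and $c_n^i=c_n^{i-1}$ outside $D_i$. This is possible because $c_n^{i-1}$ fixes $\partial D_i$. Then (S1) is preserved, and by induction only the edges inside $D_i$ need attention.

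Add the missing edges of $\mathcal T$ to $G_i\cap D_i$ one at a time. First add edges with a free end, until all vertices are reached. Then add an edge joining the two components, if there are two. Finally add the remaining edges, each of which lies in a simply connected face of the current graph. In all three cases, the Schoenflies theorem shows that any other arc of the same kind in that face, leaving from the same corner or corners, is the image of the edge under an element of $\mathcal G(D_i)$ fixing the current graph.

It therefore suffices to find tame arcs of the right kind in the images of the face. In the first case, take a short segment. In the third, run parallel to the boundary of the face. In the second, run parallel to one boundary component, cross along a shortest segment to the other, and run parallel to it. These arcs are tame because the edges already drawn are tame. ∎

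In particular, the triangulation of a scheme can be subdivided and extended at will.

**Lemma 6.** *Let $Y$ be $\{q_k\}$ or $\partial B_k$, and let a scheme with discs $D_i$ carry $w$. Then a refinement of $w$ is carried by a scheme in which $Y$ is a subcomplex, all maps fix $Y$ pointwise, and the distinguished arc misses $B_k$. Its discs are $\psi^i(D_i)$, for some $\psi^i\in\mathcal G(D_1)\cdots\mathcal G(D_i)$.*

*Proof.* We may assume that $Y$ is a subcomplex in the interior of the triangulated square, and that the triangles meeting $Y$ miss $K$. Let $\mathcal C\subset\mathcal G$ be the group of maps that preserve each simplex of $\mathcal T$ and are the identity outside the square.

Let $F_n\subset Y$ consist of the endpoints of the components of $Y\cap\varphi_n^i(\epsilon)$, for all $i$ and all edges $\epsilon$. A component reduced to a point counts as an endpoint. By tameness, $F_n$ has bounded cardinality. Number its points cyclically.

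Consider the plane graphs $\mathcal T^{(1)}\cup(\varphi_n^i)^{-1}(Y)$, with the preimages of $F_n$ marked and numbered. They fall into finitely many classes under $\mathcal C$. Pass to a subsequence on which the class is constant for each $i$, and fix a large member $n_0$ of it.

Let $s_n$ send $F_n$ to $F_{n_0}$ according to the numbering, and be affine on the intermediate segments of $Y$. The case $i=0$ shows that $s_n$ fixes the vertices of $\mathcal T$ in $Y$. Extend $s_n$ by the identity on the other edges and by coning on the triangles. Then $s_n\in\mathcal C$ has boundedly many affine pieces and is supported in a fixed compact subset of $\mathbb R^2\setminus K$. So $s_n$ preserves tameness, and it fixes $\gamma_n$ for large $n$. Replacing $\varphi_n^i$ by $s_n\varphi_n^is_n^{-1}$, we obtain a scheme in which $F_n=F_{n_0}$ as numbered sets.

Put $\psi^i=\varphi_{n_0}^i$. Since the marked graphs are equivalent, the restriction of $(\varphi_n^i)^{-1}\psi^i$ to $(\psi^i)^{-1}(Y)$ extends, first over edges and then over triangles, to a map $c_n^i\in\mathcal C$. We take $c_n^0=\mathrm{id}$. Outside the interior of $D_i$ the prescribed values for $i-1$ and $i$ agree, so there we take $c_n^i=c_n^{i-1}$. Define

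$$u_n^i=\varphi_n^i\,c_n^i\,(\psi^i)^{-1}.$$

These maps fix $Y$ pointwise. They satisfy (S1) with the discs $\psi^i(D_i)=\psi^{i-1}(D_i)$ and the arc $\psi^N(\sigma)=\gamma_{n_0}$, which misses $B_k$. Lemma 5, applied with $G_i=\psi^i(\mathcal T^{(1)})\cup Y$, turns them into a scheme.

Finally, $\theta_i=(\psi^{i-1})^{-1}\psi^i$ belongs to $\mathcal G(D_i)$, and

$$[D_1]\theta_1\cdots[D_N]\theta_N=[\psi^1(D_1)]\cdots[\psi^N(D_N)]\,\psi^N .$$

So the new scheme carries a refinement of $w$. ∎

**Proposition 7.** *Let a scheme carry $w$, and let $k\ge1$. Then a scheme carries some refinement $w'$ of $w$ such that $w'(\sigma_0)\cap\operatorname{int}B_k=\emptyset$.*

*Proof.* Write $q=q_k$ and $B=B_k$. Note that a refinement of a refinement is again a refinement.

*Step 1: Removing $q$ from the interiors of the discs.* By Lemma 6, we may assume that $q$ is a vertex fixed by all the maps. In each disc having $q$ in its interior, choose six arcs $\rho_0,\dots,\rho_5$ from $q$ to the boundary, in cyclic order and disjoint except at $q$. By Lemma 5, we may assume that they are subcomplexes. The even arcs divide the disc into three sectors. Each sector, and each union of two sectors, is a disc with $q$ on its boundary.

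Fix such a disc $D=D_i$, and put $\varphi_n=\varphi_n^{i-1}$ and $\varphi_n'=\varphi_n^i$. We shall pass from $\varphi_n$ to $\varphi_n'$ by a number of changes independent of $n$, each supported in one or two sectors.

The universal cover of $\varphi_n(D)\setminus\{q\}$ is a strip, with $\arg(\cdot-q)$ as height. Let $\alpha_j$ and $\beta_j$, $j\in\mathbb Z$, be the lifts of the images of the six arcs under $\varphi_n$ and $\varphi_n'$. Number them upwards, so that $\alpha_j$ and $\beta_j$ have the same outer endpoint.

For a crosscut $\alpha$ of the strip, let $V(\alpha)$ be the upper component of its complement. Write $\alpha\le\beta$ if $V(\beta)\subset V(\alpha)$, and $\alpha<\beta$ if $\overline{V(\beta)}\subset V(\alpha)$. Let $\alpha\vee\beta$ be the frontier of the component of $V(\alpha)\cap V(\beta)$ that contains the upper end. It is a crosscut contained in $\alpha\cup\beta$, and its outer endpoint is the higher of the two. The definition gives

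$$\alpha<\alpha',\ \ \beta<\beta'\quad\Longrightarrow\quad\alpha\vee\beta<\alpha'\vee\beta'. \tag{4}$$

By tameness, the height has bounded oscillation on each $\alpha_j$, on each $\beta_j$, and along one turn of the boundary. Hence there is $r_0$, independent of $n$, with $\beta_{j-r_0}<\alpha_j$ and $\alpha_{j-r_0}<\beta_j$. For even $j$ and $0\le r\le r_0$, put

$$\lambda_j^r=\alpha_j\vee\beta_{j-r}.$$

Then $\lambda_j^{r_0}=\alpha_j$, and the outer endpoint of $\lambda_j^r$ does not depend on $r$. By (4),

$$\lambda_j^r\le\lambda_j^{r-1}<\lambda_{j+2}^r\qquad(1\le r\le r_0). \tag{5}$$

For each $r$, the $\lambda_j^r$ therefore project to three arcs that are disjoint except at $q$.

These arcs are tame. Indeed, inside $B_l$ each of them lies in a graph with boundedly many straight edges, so it consists there of boundedly many segments and points. Its winding about $q$ is bounded by construction. For $l\ne k$, a subarc outside $B_l$ is covered by the boundedly many pieces of $\alpha_j$ and $\beta_{j-r}$ that project outside $B_l$. These pieces lie in the closed region below $\lambda_j^r$, so Lemma 1 bounds the winding of the subarc about $q_l$.

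By (5), we can pass from $r$ to $r-1$ by replacing the three arcs one at a time, each new arc lying strictly between its two current neighbors. By the Schoenflies theorem, each replacement is achieved by changing the current map on a union of two sectors. After each change we restore (S2) inside those sectors as in the proof of Lemma 5, keeping the three arcs fixed.

In this way we reach the arcs $\alpha_j\vee\beta_j$. The same procedure, with the roles of $\alpha$ and $\beta$ exchanged and in reverse order, leads to the arcs $\beta_j$. In the last three replacements we make the map agree with $\varphi_n'$ on the even arcs. Three further changes, one in each sector, give $\varphi_n'$ itself.

Doing this for every such $D$, we obtain a scheme that carries a refinement of $w$ and in which no disc has $q$ in its interior.

*Step 2: Removing the square.* Apply Lemma 6 with $Y=\partial B$. The maps $\psi^i$ fix $q$, so it remains true that no disc has $q$ in its interior. All maps of the new scheme fix $\partial B$. Redefining them as the identity on $B$ preserves (S1) and (S2).

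No disc $D_i$ contains $B$. Hence the closures of the components of $\operatorname{int}D_i\setminus B$ are finitely many discs, and they are subcomplexes. The maps $\varphi_n^{i-1}$ and $\varphi_n^i$ agree outside the interiors of these discs. We can therefore pass from one to the other one disc at a time, preserving (S2).

In the resulting scheme, the distinguished arc and all the discs miss $\operatorname{int}B$. So does $w'(\sigma_0)$, where $w'$ is the corresponding refinement. ∎

*Proof of Theorem 4.* The implication (a)⇒(b) follows from Aronszajn's theorem, and (b)⇒(c) is immediate.

(c)⇒(d). Embed $Z$ in the Hilbert cube, and extend the surjection $Z\to K$ to a map $g$ of the cube into $\mathbb R^2$. Since $Z$ is connected, there are paths $\zeta_n$ in the cube whose images converge to $Z$. For $q\notin K$, the function $\arg(g-q)$ has a continuous branch on $Z$, and hence on a compact neighborhood of $Z$. So the paths $g\circ\zeta_n$ satisfy $(\mathcal H^K)$.

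(d)⇒(a). Let $D$ be a square containing $\sigma_0$ and all the $\gamma_n$ in its interior. Choose $\varphi_n^1\in\mathcal G(D)$ with $\varphi_n^1(\sigma_0)=\gamma_n$. Lemma 5, with $G_0=\partial D$ and $G_1=\partial D\cup\sigma_0$, gives a scheme carrying $w_0=[D]$. By Proposition 7 and (3), there are successive refinements $w_k$ with

$$K\subset w_k(\sigma_0)\subset\mathbb R^2\setminus\operatorname{int}B_k .$$

By compactness, $\bigl(\bigcap_kw_k\bigr)(\sigma_0)=K$. Lemma 3 gives a field whose time-one relation sends $\sigma_0$ onto $K$.

Finally, $\sigma_0$ is the funnel section of the origin for $\dot x_1=2\min\{(x_1^+)^{1/2},1\}$, $\dot x_2=0$. Running this field first completes the proof. ∎

**Remark.** By (c), being a funnel section in the plane is a topological property. It passes to continuous images in the plane, and to the union of two funnel sections that meet. Since a Jordan curve is an image of $[0,1]$, the question of [17] is covered as a special case.

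## 6 An obstruction in dimensions three, four and five

**Theorem 8.** *Let $m\in\{3,4,5\}$. There are homeomorphic continua $K_0,K\subset\mathbb R^m$, each obtained from an $R_\delta$-set by identifying two points, such that $K_0$ is a funnel section in $\mathbb R^m$ and $K$ is not.*

Write $m=r+s+1$ with $r,s\in\{1,2\}$. Let $h$ be the last coordinate and $e$ the last basis vector, and put $a=0$ and $b=e$.

We shall use disjoint closed cubes $W_n\subset\mathbb R^{m-1}\setminus\{0\}$ converging to $0$, numbers $\varepsilon_n\to0$, and the boxes

$$P_n=W_n\times[0,4\varepsilon_n],\qquad P_n'=W_n\times[1-4\varepsilon_n,1].$$

Translation and scaling give coordinates $(\xi_n,\eta_n)\in[-3,3]^r\times[-3,3]^s$ on $W_n$, and $|\cdot|$ denotes the maximum norm.

**Lemma 9.** *For suitable boxes there is a continuum $Z\subset\{0<h<1\}\cup\{a,b\}$, containing $a$ and $b$ and lying close to the segment $[a,b]$, with the following properties.*

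*(i) $Z$ is the intersection of PL balls $N_n\subset\operatorname{int}N_{n-1}$. It is indecomposable, and no proper subcontinuum contains both $a$ and $b$.*

*(ii) On $Z\cap P_n$ one has $|\eta_n|<1$ and $h<\varepsilon_n$.*

*(iii) Every subcontinuum of $Z$ meeting both $P_n$ and $\{a\}\cup\bigcup_{l>n}P_l$ comes within $2/n$ of $b$.*

*(iv) $Z$ contains an $r$-disc $D_n$ whose boundary lies within $1/n$ of $b$. It meets $P_n$ exactly in the sheet $\{\eta_n=0,\ h=\varepsilon_n/2\}$, and it misses $P_l$ for $l>n$.*

*(v) For every map $\rho$ of a continuum onto $Z$, the induced map $\tilde H^{r-1}(\partial D_n)\to\tilde H^{r-1}(\rho^{-1}\partial D_n)$ is injective.*

*Properties (ii)–(v) also hold with $(a,b,r,\eta_n,h,P_n,D_n)$ replaced by $(b,a,s,\xi_n,1-h,P_n',D_n')$.*

*Proof.* We construct collapsible polyhedra $Z_n=A_n\cup L_n\cup A_n'$ in $\{0<h<1\}\cup\{a,b\}$. Here $A_n\ni a$ and $A_n'\ni b$ are disjoint, $L_n$ is an arc joining them, and $a,b$ are end points of $Z_n$. The ball $N_n$ is a regular neighborhood of $Z_n$. Start with $Z_0=L_0=[a,b]$.

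At stage $n$, work in the component of $\operatorname{int}N_{n-1}\cap\{0<h<1\}$ that contains $Z_{n-1}\setminus\{a,b\}$. It contains half-balls at $a$ and $b$. Place $P_n$ and $P_n'$ on the bases of these half-balls, away from $Z_{n-1}$ and from the earlier boxes. All our polyhedra have codimension at least two. So the arcs below can be taken embedded, and disjoint from the polyhedra already retained and from $P_n\cup P_n'$, except at prescribed endpoints.

Complete the sheet of (iv) to a small $r$-sphere passing over the top of $P_n$. Push a small piece of this sphere along an arc to a point within $1/n$ of $b$, and delete a small open disc at the tip. This gives $D_n$. Obtain $A_n$ by joining $A_{n-1}$ to a point $p_n\in\partial D_n$ by an arc and adding $D_n$. Construct $D_n'$ and $A_n'$ symmetrically.

Next choose an arc $L_n$ from $\partial D_n$ to $\partial D_n'$ with two properties. It is the union of two consecutive subarcs, each passing within $1/n$ of every point of $Z_{n-1}$. Also, for each circle among the $\partial D_l$ and $\partial D_l'$ with $l<n$, it has an interior subarc that follows the circle $n$ times around at distance less than $1/n$.

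Take $N_n\subset\operatorname{int}N_{n-1}$ so thin that (ii) holds for $N_n$, and that a retraction $\pi_n\colon N_n\to Z_n$ moves points by less than $1/n$ and sends $N_n\cap P_n$ into $D_n$. Require all later boxes $P_l$ to be so close to $a$ that $\pi_n$ sends them into the component of $a$ in $Z_n\setminus\{p_n\}$. Impose the symmetric conditions too.

Let $Z=\bigcap_nN_n$. It contains every $A_n$ and $A_n'$, and (ii) and (iv) hold. For a continuum as in (iii), its image under $\pi_n$ must contain the cut point $p_n$. This proves (iii).

If a subcontinuum contains $a$ and $b$, then its image under $\pi_n$ contains $L_n$ for all $n$, so it equals $Z$. If $Z$ is the union of two subcontinua, their images meet $L_n$ in two intervals that cover it. One of these intervals contains one of the two consecutive subarcs. Letting $n\to\infty$, we find that one of the two subcontinua is $Z$. This proves (i).

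For $r=1$, property (v) follows from surjectivity. For $r=2$, extend a homeomorphism $\vartheta\colon\partial D_l\to S^1$ to a neighborhood of $\partial D_l$. If (v) fails, then $\vartheta\rho$ has a bounded continuous argument on $\rho^{-1}(V)$ for some neighborhood $V$ of $\partial D_l$.

Collapse $A_n$ and $A_n'$ to the ends of $L_n$. By the last fact on continua in Section 2, some subcontinuum is mapped by $\pi_n\rho$ onto the subarc that follows $\partial D_l$. For large $n$ this subcontinuum lies in $\rho^{-1}(V)$, and the argument of $\vartheta\rho$ varies on it by at least $2\pi(n-1)$. This is a contradiction. ∎

*Proof of Theorem 8.* Let $\pi$ be a smooth covering map from a solid cylinder about the $h$-axis onto a solid torus in $\mathbb R^m$. Take it with deck group generated by translation by $e$, and equal to the identity near $0$. We may assume that the cylinder contains $N_0$ in its interior.

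Let $\chi$ be a continuous cutoff with values in $[0,1]$, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Define a continuous function $\mu$ on $Z$ by $\mu=3\varepsilon_n\chi(\xi_n)$ on $Z\cap P_n$ and $\mu=0$ elsewhere. Put

$$j(z)=\pi(z-\mu(z)e),\qquad K=j(Z),\qquad K_0=\pi(Z).$$

Modulo $e$, the points of $Z\cap P_n'$ have $|\xi_n|<1$ and height greater than $-\varepsilon_n$. The displaced points of $Z\cap P_n$ with $|\xi_n|<1$ have height less than $-2\varepsilon_n$. Hence $j$, like $\pi|_Z$, identifies only $a$ and $b$. So $K$ and $K_0$ are both homeomorphic to $Z/\{a,b\}$.

*Step 1: $K_0$ is a funnel section.* By (i) and the PL annulus theorem, $\mathbb R^m\setminus Z$ is PL homeomorphic to $\mathbb R^m\setminus\{0\}$. It is then diffeomorphic to it, since PL manifolds of dimension at most five have unique smoothings.

Let $Z^\lambda$ be the image of $Z$ under $h\mapsto\lambda h$. For $\lambda<1$, the map $\pi$ embeds a ball containing $Z^\lambda$, and so agrees there with a diffeomorphism of $\mathbb R^m$. By Pugh's theorem quoted in the Introduction, $\pi(Z^{1/2})$ is a funnel section.

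Now let $\lambda(t)$ increase smoothly and strictly from $\frac12$ to $1$, with $\dot\lambda(1)=0$. For $t<1$, the motion of $\pi(Z^{\lambda(t)})$ is generated by a smooth field of norm $O(\dot\lambda(t))$. This field extends continuously by zero at $t=1$, and its solutions carry $\pi(Z^{1/2})$ onto $K_0$.

*Step 2: Lifting a funnel with section $K$.* Suppose that $K$ is a funnel section. For a point $(t,y)$ on a solution, let $K(t,y)\subset K$ be the set of endpoints of solutions from $(t,y)$. This is a continuum, and it depends upper semicontinuously on $(t,y)$. There is a largest $t<1$ for which some $K(t,y)$ equals $K$. Restarting from that point and rescaling time, we may assume that

$$K(t,y)\ne K\qquad\text{whenever }t>0. \tag{6}$$

Let $S$ be the solution set. The chain $\widetilde K=\bigcup_{i\in\mathbb Z}(Z+ie)$ is an infinite cyclic cover of $K$. Since $S$ is an $R_\delta$-set, the endpoint map lifts to $g\colon S\to\widetilde K$.

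The set $g(S)$ meets finitely many copies of $Z$, each in a continuum, and the translates of these continua cover $Z$. By indecomposability, $g(S)$ contains a whole copy, which we take to be $Z$. Put $S_0=g^{-1}(Z)$. Let $\rho\colon S\to Z$ be $g$ followed by the retraction collapsing the lower copies to $a$ and the upper copies to $b$. Then $\rho$ is onto, and $x(1)=j(\rho x)$ for $x\in S_0$.

By uniform continuity of $g$, there is $\delta\in(0,1)$ such that two solutions agreeing on $[\delta,1]$ have the same image under $g$.

*Step 3: Locating collisions.* By (6) and compactness, finitely many closed proper subsets of $K$ suffice to contain each $K(t,y)$ with $t\ge\delta$. By (i), a proper subcontinuum of $K$ through $0=j(a)$ is the image of the union of two proper subcontinua of $Z$, one through $a$ and one through $b$. Apply this to the components of $0$ in those finitely many closed sets. We obtain proper subcontinua $A\ni a$ and $A'\ni b$ of $Z$ such that

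$$t\ge\delta,\ \ 0\in K(t,y)\quad\Longrightarrow\quad K(t,y)\subset j(A\cup A'). \tag{7}$$

By (i), no proper subcontinuum of $Z$ meets both $A$ and $A'$.

*Claim.* There are open neighborhoods $U\supset A$ and $U'\supset A'$ in $Z$, with disjoint closures, with the following property. If $x,y\in S_0$, $\rho x\in\overline U$, $\rho y\in\overline{U'}$, $t\ge\delta$ and $x(t)=y(t)$, then $t>\delta$, $\rho x\in A$ and $\rho y\in A'$.

*Proof of the Claim.* Suppose first that $x(\delta)=y(\delta)$. The solutions agreeing with $x$ on $[0,\delta]$ form a continuum. It contains $x$, and also a solution agreeing with $y$ on $[\delta,1]$. Its image under $g$ therefore meets $Z$ in a continuum containing $\rho x$ and $\rho y$, which is proper by (6). So there is no collision at time $\delta$ over $A\times A'$. By compactness, there is none over a neighborhood of this set.

Next, if $0\in K(t,x(t))$, the conclusion follows from (7). Otherwise $K(t,x(t))$ is the image of a subcontinuum of $Z$ joining $\rho x$ to $\rho y$. If this happened for arbitrarily small $U$ and $U'$, a Hausdorff limit of these subcontinua would meet $A$ and $A'$, and so would equal $Z$. By upper semicontinuity, this contradicts (6). The Claim follows.

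*Step 4: A tensor of finite rank.* Put

$$O_n=\{z\in Z\cap P_n:|\xi_n|<1\},\qquad O_n'=\{z\in Z\cap P_n':|\eta_n|<1\}.$$

These sets are open in $Z$. The maps $\xi_n\colon O_n\to(-1,1)^r$ and $\eta_n\colon O_n'\to(-1,1)^s$ are proper. Let $u_n\in H_c^r(O_n)$ and $u_n'\in H_c^s(O_n')$ be the pullbacks of the generators.

Fix a large $n_0$. In particular, $Z\cap P_n\subset U$ and $Z\cap P_n'\subset U'$ for $n\ge n_0$, the set $\overline U$ is at distance more than $2/n_0$ from $b$, and likewise for $\overline{U'}$ and $a$. Let $\mu_0$ be the part of $\mu$ coming from the boxes with $n\ge n_0$. Put

$$\nu(z,z')=\mu_0(z)+\nu_0(z,z'),$$

where $\nu_0\ge0$ is a small continuous function, positive at $(a,b)$ and supported near that point. With $S_U=S_0\cap\rho^{-1}U$ and $S_{U'}=S_0\cap\rho^{-1}U'$, define $\Phi\colon S_U\times S_{U'}\times[\delta,2]\to\mathbb R^m$ by

$$
\Phi(x,y,t)=\begin{cases}x(t)-y(t),& t\le1,\\ x(1)-y(1)+(t-1)\,\nu(\rho x,\rho y)\,e,& t\ge1.\end{cases}
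$$

Consider a zero with $t>1$, and put $z=\rho x$ and $z'=\rho y$. Then $\nu(z,z')>0$, so $z$ is near $a$ and $z'$ is near $b$. For $n_0$ large and $\nu_0$ small, this means that $j(z)=z-\mu_0(z)e$ and $j(z')=z'-e$. Since $j(z)$ lies vertically below $j(z')$, property (ii) gives $(z,z')\in O_n\times O_n'$ for some $n\ge n_0$. Over $O_n\times O_n'$, the last coordinate of $\Phi$ is less than $-\varepsilon_n$ at $t=1$ and is positive at $t=2$.

Together with the Claim, this shows that the zero set of $\Phi$ is compact in $S_U\times S_{U'}\times(\delta,2)$. Pulling back the generator of $H^m(\mathbb R^m,\mathbb R^m\setminus\{0\})$ gives a class in

$$H_c^m\bigl(S_U\times S_{U'}\times(\delta,2)\bigr)\cong H_c^{r+s}(S_U\times S_{U'}).$$

Let $\kappa\in H_c^r(S_U)\otimes H_c^s(S_{U'})$ be its Künneth component. Like every element of an algebraic tensor product, $\kappa$ has finite rank.

*Step 5: The rank is infinite.* Fix $N\ge n_0$. By (iii), no subcontinuum of $\overline U$ meets both $\bigcup_{n=n_0}^NP_n$ and $A\cup\bigcup_{l>N}P_l$. So there is a clopen subset $G$ of $U$ that contains $O_{n_0},\dots,O_N$ and misses $A$ and the later $O_l$. Choose $G'\subset U'$ symmetrically.

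Over $G\times G'$, all zeros of $\Phi$ lie in the disjoint open sets $\rho^{-1}O_n\times\rho^{-1}O_n'\times(1,2)$ with $n_0\le n\le N$. On such a set, the first $m-1$ coordinates of $\Phi$ are a positive multiple of

$$\bigl(\xi_n(z)-\xi_n(z'),\ \eta_n(z)-\eta_n(z')\bigr).$$

By (ii) and compactness, $|\xi_n(z')|$ and $|\eta_n(z)|$ are bounded by a constant less than $1$. After rescaling, the linear homotopy from $\Phi$ to $(\xi_n(z),-\eta_n(z'),t-\frac32)$ therefore has compact zero set. It follows that $\kappa$ restricts to

$$\sum_{n=n_0}^N\pm\,\rho^*u_n\otimes\rho^*u_n'\ \in\ H_c^r(\rho^{-1}G)\otimes H_c^s(\rho^{-1}G'). \tag{8}$$

We show that the classes $\rho^*u_n$ in (8) are linearly independent. Let $u$ be a nontrivial combination of $u_{n_0},\dots,u_N$, and let $n$ be the least index that occurs. By (iv), $u$ is nonzero in $H^r(D_n,\partial D_n)$, and hence in $H^r(Z,\partial D_n)$. Both $Z$ and $S$ are acyclic, so (v) says that

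$$\rho^*\colon H^r(Z,\partial D_n)\to H^r(S,\rho^{-1}\partial D_n)$$

is injective. Since $\rho^{-1}G$ is open in $S$ and misses $\rho^{-1}\partial D_n$, we conclude that $\rho^*u\ne0$ in $H_c^r(\rho^{-1}G)$.

The same argument applies to the $\rho^*u_n'$. So (8) has rank $N-n_0+1$. Restriction cannot increase the rank, and $N$ is arbitrary. This contradicts Step 4. ∎

## 7 Application to Volterra sweeping processes

We return to problem (1). Let $\mathcal S\subset C(I;\mathcal H)$ be its set of absolutely continuous solutions. Its *reachable set* is $\{x(1):x\in\mathcal S\}$.

**Theorem 10.**

*(a) Under $(\mathcal H^C)$, $(\mathcal H^f)$, $(\mathcal H^F)$ and $(\mathcal H_{\rm Comp})$, the set $\mathcal S$ is an $R_\delta$-set.*

*(b) Let $Z$ be an $R_\delta$-set and $g\colon Z\to\mathbb R^m$ a continuous map, with $m\ge1$. There are a bounded continuous field $f$ and a continuous matrix kernel $k$ such that the solution set of*

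$$\dot x(t)=f(t,x(t))+\int_0^tk(t,s)x(s)\,ds,\qquad x(0)=0, \tag{9}$$

*is the image of a homeomorphism $z\mapsto x_z$ satisfying $x_z(1)=g(z)$.*

Equation (9) is the case $C\equiv\mathbb R^m$, $f_1=0$, $F=\{f\}$ of (1), and it satisfies the assumptions of (a).

*Proof of (a).* For $w\in L^1(I;\mathcal H)$, problem (1) with $w$ in place of $F$ has a unique solution $x_w$ [5, 19]. By [10, Section 4], solutions of (1) are bounded by a constant, and their velocities and normal terms by an integrable function. These bounds depend only on $x_0$, the growth data and the Lipschitz constant of $C$.

Composing $F$ with the projection onto a large ball therefore changes neither $\mathcal S$ nor the validity of the assumptions. So we assume $\|F(t,x)\|\le d(t)$ with $d$ integrable, and consider only forcings bounded by $d$.

For $\Delta=x_w-x_v$, hypomonotonicity of the normal cone and $(\mathcal H^f)$ give a fixed $\lambda\in L^1(I)$ such that

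$$\tfrac12\tfrac d{dt}\|\Delta\|^2\le\lambda(t)\sup_{[0,t]}\|\Delta\|^2+\langle w-v,\Delta\rangle. \tag{10}$$

By Gronwall's inequality, there is a constant $L$ such that, for $\tau\le t$,

$$\sup_{[0,t]}\|\Delta\|\le L\Bigl(\sup_{[0,\tau]}\|\Delta\|+\int_\tau^t\|w-v\|\Bigr). \tag{11}$$

Let $\mathcal S_\varepsilon$ be the set of all $x_w$ with $w(t)\in\overline{\operatorname{co}}\,F(t,B(x_w(t),\varepsilon))$ for a.e. $t$.

*Step 1: If $x_n=x_{w_n}\in\mathcal S_{\varepsilon_n}$ and $\varepsilon_n\to0$, then a subsequence converges to an element of $\mathcal S$.* The $x_n$ are bounded and equicontinuous. Passing to a subsequence, we have $x_n(t)\rightharpoonup x(t)$ for all $t$, and $w_n\rightharpoonup w$ in $L^1$. Under the first alternative of $(\mathcal H_{\rm Comp})$, the $x_n$ converge uniformly.

Under the second alternative, put $\phi(t)=\limsup_{n,l\to\infty}\sup_{[0,t]}\|x_n-x_l\|$. For a suitable $R$, we have $\beta(\{w_n(t)\})\le k_R(t)\phi(t)$. Since $x_n(t)-x_l(t)\rightharpoonup0$,

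$$\limsup_{n,l\to\infty}\,\langle w_n(t)-w_l(t),\,x_n(t)-x_l(t)\rangle\le2k_R(t)\phi(t)^2 .$$

Fatou's lemma and (10) give $\phi(t)^2\le2\int_0^t(\lambda+2k_R)\phi^2$. So $\phi=0$, and the convergence is again uniform.

The convergence theorem for upper hemicontinuous convex-valued maps [2] gives $w(t)\in F(t,x(t))$ a.e. Applying (10) to $x_n-x_w$ and passing to the limit gives $x=x_w$. Thus $x\in\mathcal S$.

*Step 2: A contraction.* Fix $\varepsilon>0$. A locally finite partition of unity, applied to measurable selections of the maps $F(\cdot,y)$, gives a Carathéodory map $G$ with $G(t,y)\in\operatorname{co}F(t,B(y,\varepsilon/2))$. Choose $\delta>0$ so that all trajectories move by less than $\varepsilon/2$ in time $\delta$.

For $x=x_w\in\mathcal S$ and $\tau\in I$, put $H(\tau,x)=x_v$, where

$$v=w\ \text{ on }[0,\tau],\qquad v(t)=G\bigl(t,x_v((t-\delta)^+)\bigr)\ \text{ for }t>\tau .$$

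This defines $x_v\in\mathcal S_\varepsilon$ in steps of length $\delta$. By (11), it does not depend on the choice of $w$.

If $(\tau_n,x_n)\to(\tau,x)$, equicontinuity shows that $H(\tau_n,x_n)-H(\tau,x)\to0$ uniformly on $[0,\max(\tau_n,\tau)]$. Inequality (11) and dominated convergence extend this to $I$, in steps of length $\delta$. So $H$ is continuous.

We have $H(1,x)=x$. The trajectory for $\tau=0$ is defined without reference to $x$, so $\mathcal S_\varepsilon\ne\emptyset$ and $H(0,\cdot)$ is constant. By Step 1, $\mathcal S$ is nonempty and compact, and each of its neighborhoods contains some $\mathcal S_\varepsilon$. Hence $\mathcal S$ is contractible in each of its neighborhoods. ∎

*Proof of (b).* *Step 1: A triangular system.* Embed $Z$ in $[0,1]^{\mathbb N}$ so that $g$ is an affine function of the first $m$ coordinates. Write $Z$ as a decreasing intersection of cylindrical neighborhoods with polyhedral bases $M_n\subset[0,1]^{d_n}$, where $m\le d_1<d_2<\cdots$.

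Since $Z$ is an $R_\delta$-set, we may assume that each projection $M_{n+1}\to M_n$ is null-homotopic. It then extends to a PL map $p_n\colon[0,1]^{d_{n+1}}\to M_n$. The sequences satisfying $y_n=p_n(y_{n+1})$ for all $n$ correspond exactly to the points of $Z$.

Let $\varsigma(u)=\min\{u^+,1\}$. A PL function on a cube is a maximum of minima of affine functions [15]. It can therefore be computed by finitely many affine operations and applications of $\varsigma$. List the coordinates of the $y_n$ and the intermediate values as $z_1,z_2,\dots$. This identifies $Z$ with the set of solutions of

$$z_i=\varsigma(\ell_i(z)),\qquad i\ge1, \tag{12}$$

where $\ell_i$ is affine in finitely many $z_j$ with $j>i$. Moreover, $g=\ell_0(z)$ is affine in finitely many coordinates.

*Step 2: The equation.* Let $\psi\colon\mathbb R\to\mathbb R$ be Lipschitz and nondecreasing, with $\psi-\mathrm{id}$ bounded. Let $\tau(t)$ increase smoothly and strictly from $0$ to $1$ on a time interval, with zero derivative at both ends. The curves $(1-\tau)y+\tau\psi(y)$ define a continuous field, which is locally Lipschitz before the final time. Its forward flow over the interval is $\psi$, and its norm is at most $\dot\tau\,\|\psi-\mathrm{id}\|_\infty$.

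Put $a_i=10^{-i}$. For $i\ge1$, divide $[2^{-i-1},2^{-i}]$ into four equal phases. Only the first coordinate $x_1$ moves, as follows.

1. Apply the map $\psi$ that vanishes on $[-a_i,a_i]$ and has slope one outside.
2. Impose $\dot x_1=\varepsilon_ib_i(t)\ell_i(z)$, where $b_i$ is a continuous bump of integral one in this phase.
3. Apply the map $\psi(y)=a_i\varsigma(y/\varepsilon_i)$ on $[-a_i,a_i]$, extended with slope one.
4. Impose $\dot x_1=0$, and define $z_i=a_i^{-1}\int b_i'(s)x_1(s)\,ds$, where $b_i'$ is a continuous bump of integral one in this phase.

Phase 2 involves only earlier values of $x_1$. Its constant term is put into $f$ and its linear part into $k$. Choose $\varepsilon_i>0$ so that both have norm at most $a_i$. On $[\frac12,1]$, apply phase 1 with $a_0=1$, and then add the vector $\ell_0(z)$ to $x$ as in phase 2. Since $2^ia_i\to0$, the resulting $f$ and $k$ are bounded and continuous.

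Let $x$ solve (9), and let $\mu_i$ be the maximum of $|x_1|$ on $[0,2^{-i-1}]$. Summing the increments gives

$$\mu_i\le(4+\mu_i)\sum_{j>i}a_j=(4+\mu_i)\,a_i/9,$$

so $\mu_i\le a_i/2$. Every phase 1 therefore brings $x_1$ to $0$. Phase 2 brings it to $\varepsilon_i\ell_i(z)\in[-a_i,a_i]$, and phase 3 to $a_i\varsigma(\ell_i(z))$. Thus $z$ solves (12), it determines $x$, and $x(1)=\ell_0(z)$.

Conversely, each solution of (12) gives a solution of (9) by the same formulas. The map $x\mapsto z$ is a continuous bijection on a compact set, and hence a homeomorphism. ∎

Combining Theorems 4, 8 and 10 gives the following description.

**Corollary 11.** *Consider all problems (1) satisfying the assumptions of Theorem 10(a).*

*(i) For every $m\ge1$, the reachable sets in $\mathbb R^m$ are exactly the continuous images in $\mathbb R^m$ of $R_\delta$-sets.*

*(ii) For $m=2$ they are exactly the funnel sections. For $m=3,4,5$ they form a strictly larger class.*

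*(iii) In any separable Hilbert space, every continuous image of a reachable set in $\mathbb R^2$ is a funnel section in $\mathbb R^2$.*

For instance, consider the possible values at a fixed time of two continuous observables in the contact or fishery models of [10]. By (iii), they form the funnel section of a planar equation with neither constraint nor memory.

## 8 Conclusions and future work

In the plane, the funnel problem has an intrinsic answer, which can be tested on winding numbers alone. In dimensions three, four and five the answer depends on the embedding. A linear memory term removes this dependence in every finite dimension, and then Aronszajn's theorem gives the only restriction on the solution set and its endpoint map.

Several questions are not settled here. Theorem 8 excludes an intrinsic characterization in dimensions three to five, but does not supply one in terms of the embedding. It would be interesting to know whether finiteness conditions on linking forms suffice. Theorem 4 concerns endpoints only, and does not determine which $R_\delta$-sets are solution sets of planar equations without memory. Finally, the fields of Lemma 3 have no prescribed modulus of continuity, and we do not know which plane continua are funnel sections of Hölder fields.
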